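\documentclass[11pt,reqno]{amsproc}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\T}{\mathbb T}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\be}{\mathbf e}
\newcommand{\bv}{\mathbf v}
\newcommand{\cD}{\mathcal D}
\newcommand{\cS}{\mathcal S}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\sE}{\mathsf E}
\newcommand{\ul}{\underline}
\DeclareMathOperator{\Op}{Op}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title[Optimal Transport on Lattice Graphs]{A Sharp Regularity Threshold for Optimal Transport on Periodic Lattice Graphs with the Arithmetic Mean}
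\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study dynamical optimal transport on a periodic lattice graph in dimension $d$, with the arithmetic mean as the density weight on edges. Convergence theorems for Newton and shooting solvers assume that the discrete geodesic equations have a positive solution with an invertible Jacobian. We determine how much H\"older regularity of the data guarantees this on fine lattices. If the two densities are positive and of class $C^\alpha$ with $\alpha>d/2$, then such a solution exists for every small mesh size $h$, and its density and velocity converge uniformly to those of the Wasserstein geodesic. This holds in continuous time, and for the forward Euler scheme with step $\tau\le ch^2$. The error is $\mathcal O(h^2)$ when $\alpha>d/2+3$. The exponent $d/2$ is sharp. There are positive densities in the H\"older--Zygmund class of order $d/2$, with a $C^\infty$ optimal map, for which the continuous-time lattice equations have no nonnegative solution along a sequence $h\to0$. For $C^\infty$ positive data and continuous time, we also prove positivity and second-order convergence for all smooth symmetric concave means, including the logarithmic mean.
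\end{abstract}

\maketitle

\section{Introduction}

In the formulation of Benamou and Brenier \cite{BB}, optimal transport (OT) between two probability densities $\mu$ and $\nu$ is described by the Wasserstein geodesic equation
\begin{equation}\label{eq:cont}
\partial_t\rho+\dv(\rho\nabla S)=0,\qquad \partial_tS+\tfrac12|\nabla S|^2=0,\qquad \rho(0)=\mu,\quad\rho(1)=\nu .
\end{equation}
Chow, Huang, Li and Zhou \cite{CHLZ}, Maas \cite{Maas} and Mielke \cite{Mielke} introduced an analogous geometry on finite graphs. There the density on an edge is a mean $\theta$ of the densities at its endpoints. On a lattice of mesh size $h$, the resulting geodesic equation is a Hamiltonian finite-difference scheme for \eqref{eq:cont} which needs no entropic regularization.

Cui, Dieci and Zhou \cite{CDZ} solve this discrete boundary value problem by multiple shooting. Chen, Cui, Dieci and Zhou \cite{CCDZ} apply Newton's method to its forward Euler discretization. The arithmetic mean is the standard weight in both papers. Their convergence theorems \cite[Theorem 3.1]{CDZ} and \cite[Theorem 3.1]{CCDZ} concern a fixed graph, and they \emph{assume} that the discrete problem has a unique solution, that its density stays positive, and that the map from the initial velocity to the final density has an invertible Jacobian. Positivity is a real restriction, since it can fail on a graph with three vertices \cite[Proposition 3.11]{GLM}. In this work, we ask for which continuous data these hypotheses hold on all fine lattices, and whether the computed density and velocity then approximate those of \eqref{eq:cont} pointwise.

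The passage from graphs to the continuum has been studied extensively in weaker senses. Gigli and Maas \cite{GM} and Gladbach, Kopfer and Maas \cite{GKM} proved convergence of the distances. Lavenant \cite{Lav} proved weak convergence of the minimizers for a large class of fully discrete schemes, including that of \cite{ERSS}. Ishida and Lavenant \cite{IL} obtained rates for a monotone discretization of the dual problem, covering the cost and, under regularity assumptions, the velocity. Natale and Todeschi \cite{NT} proved finite volume error estimates for the cost and the potential when the solution is smooth and positive. They point out that these estimates do not apply to the density, and they observe oscillating densities in computations. To our knowledge, neither uniform convergence nor a mesh-independent positive lower bound has been proved for the density of a lattice geodesic. Uniform regularity estimates are known for a different approximation, namely regularized static OT \cite{GK}.

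There are two main difficulties. First, with the arithmetic mean the scheme is centered. It has no maximum principle, and its high-frequency waves do not follow the characteristics of \eqref{eq:cont}. Hence it cannot be reduced in the usual way to a Monge--Amp\`ere equation, for which Caffarelli's theory \cite{Caf} treats $C^\alpha$ data with any $\alpha>0$. Second, convexity of the action controls the density only in $H^{-1}$. Differentiating the equations produces commutators of top order, and in a boundary value problem these cannot be removed by Gronwall's inequality.

We show that, on periodic lattices with the arithmetic mean, the critical regularity is $d/2$ derivatives.
\begin{enumerate}
\item Let $\mu,\nu\in C^\alpha$ be positive, with $\alpha>d/2$. Then the three hypotheses above hold for all small $h$, and the discrete density and velocity converge uniformly (Theorem~\ref{thm:main}). The data need not be close to each other. The same holds for the Euler scheme of \cite{CCDZ} with $\tau\le ch^2$, with uniqueness understood locally. If $\alpha>d/2+3$, the error is $\mathcal O(h^2)$ and Newton's method converges quadratically from the solution on the next coarser lattice (Corollary~\ref{cor:newton}).
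\item At regularity $d/2$, measured in the H\"older--Zygmund scale, this fails. For a fixed pair of positive densities with a $C^\infty$ optimal map, the continuous-time lattice geodesic reaches zero on arbitrarily fine lattices (Theorem~\ref{thm:vacuum}).
\end{enumerate}
For example, in three dimensions positive $C^{1,1/2}$ data can produce a vacuum, whereas positive $C^{1,\beta}$ data with $\beta>1/2$ cannot once $h$ is small.

The main new tool is a Sobolev weight adapted to the boundary value problem. Below a small fraction of the grid frequency, it is almost invariant under the continuous optimal flow. Above that frequency, where the lattice dynamics is unrelated to this flow, it is constant. The weight makes the top-order commutators small, so that convexity yields estimates at higher Sobolev indices. We combine it with classical tools: the monotonicity identity of Lasry and Lions \cite{LL}, symbolic calculus and the idea behind Egorov's theorem \cite{Hor} (see \cite{LN} for difference operators), and Leibniz estimates of Kato--Ponce type \cite{KP}. The counterexample uses the maximum-norm instability of dispersive difference schemes, which is well known for linear initial value problems \cite{BTW}; compare also the focusing construction in \cite{BS}.

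The paper is arranged as follows. Section~\ref{sec:scheme} describes the scheme, and Section~\ref{sec:stab} proves the stability estimates. Sections~\ref{sec:conv} and~\ref{sec:vac} treat the two sides of the threshold. Appendix~\ref{app:means} considers other means.

\section{Finite-difference scheme on lattice graphs}\label{sec:scheme}

In this section, we recall the continuous problem, write the lattice problem as a quadratic evolution equation, and estimate its truncation error.

\subsection{The continuous OT problem}
Let $\T^d=(\R/2\pi\Z)^d$, $d\ge1$, carry the normalized Lebesgue measure. Throughout, $\alpha>0$ is not an integer and $C^\alpha=C^{\lfloor\alpha\rfloor,\alpha-\lfloor\alpha\rfloor}$. We use the following regularity theorem \cite{Caf,CE}; see also \cite{MBNW}.

\smallskip
\emph{Let $\mu,\nu\in C^\alpha(\T^d)$ be positive probability densities. There is a unique periodic function $S_0$ of mean zero such that $|x|^2/2+S_0$ is convex and $\mathrm{id}+\nabla S_0$ pushes $\mu$ to $\nu$. The norm $\|S_0\|_{C^{\alpha+2}}$ is bounded in terms of $d$, $\alpha$, and the minima and $C^\alpha$ norms of $\mu,\nu$.}
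\smallskip

Put $\Phi_t=\mathrm{id}+t\nabla S_0$ for $t\in[0,1]$. By the Monge--Amp\`ere equation, $\nabla\Phi_t$ is uniformly positive definite. The Wasserstein geodesic $u^*=(\rho^*,S^*)$ is given by
\[
\rho^*(t,\Phi_t)\det\nabla\Phi_t=\mu,\qquad S^*(t,\Phi_t)=S_0+\tfrac t2|\nabla S_0|^2,\qquad \nabla S^*(t,\Phi_t)=\nabla S_0 .
\]
It solves \eqref{eq:cont} in the sense of distributions, $\min\rho^*>0$, and $u^*(t)$ is bounded in $C^\alpha\times C^{\alpha+2}$. By compactness, $t\mapsto u^*(t)$ is continuous in $H^s\times H^{s+2}$ for every $s<\alpha$.

\subsection{Discrete OT problem on lattice graphs}
Let $h=2\pi/n$ with $n\ge3$. The lattice graph has vertex set $V_h=(h\Z/2\pi\Z)^d$ and nearest-neighbor edges of weight $h^{-2}$. We write $\langle f,g\rangle=n^{-d}\sum_{V_h}f\bar g$ and
\[
D_k^\pm f=\pm\frac{f(\cdot\pm h\be_k)-f}{h},\qquad A_k^\pm f=\frac{f(\cdot\pm h\be_k)+f}{2},\qquad Df=(D_k^+f)_{k\le d}.
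\]
Then $(D_k^+)^*=-D_k^-$ and $(A_k^+)^*=A_k^-$. The discrete data $\mu_h,\nu_h$ are the restrictions of $\mu,\nu$ to $V_h$, divided by their lattice means. A \emph{lattice geodesic} is a minimizer of
\begin{equation}\label{eq:action}
\int_0^1\sum_k\langle A_k^+\rho,v_k^2\rangle\,dt\quad\text{subject to}\quad
\dot\rho+\sum_kD_k^-(v_kA_k^+\rho)=0,\quad\rho\ge0,
\end{equation}
with $\rho(0)=\mu_h$ and $\rho(1)=\nu_h$. Minimizers exist. For a strictly positive minimizer one has $v=DS$, and $u=(\rho,S)$ solves the Hamiltonian system $\dot u+Q(u,u)=0$; see \cite{GLM,Maas}. Here $Q$ is the symmetric bilinear map
\[
Q(u,u')=\frac12\sum_k\Big(D_k^-\big(A_k^+\rho\,D_k^+S'+A_k^+\rho'\,D_k^+S\big),\ A_k^-\big(D_k^+S\,D_k^+S'\big)\Big).
\]

We treat continuous and discrete time together. Let $\tau=0$, or $\tau=1/M$ with $M$ a positive integer. For a path $u$, put $\ul u(t)=u(\tau\lfloor t/\tau\rfloor)$ if $\tau>0$, and $\ul u=u$ if $\tau=0$. We study
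\begin{equation}\label{eq:P}
\dot u+Q(\ul u,\ul u)=0,\qquad\rho(0)=\mu_h,\quad\rho(1)=\nu_h,\quad\langle S(0),1\rangle=0,
\end{equation}
with no sign condition on $\rho$. For $\tau>0$, a solution is the piecewise linear interpolant of a forward Euler trajectory. The velocities on a spanning tree are linear coordinates for $S$ modulo constants. Hence, up to the normalization of mass, \eqref{eq:P} is the system of \cite[(2.8)--(2.11)]{CCDZ} for any choice of tree.

\subsection{Discrete Sobolev norms and consistency}
Let $\Lambda(\xi)=1+\operatorname{dist}(\xi,n\Z^d)$. For $f=\sum_{\xi\in\Z^d/n\Z^d}\hat f(\xi)e^{i\xi\cdot x}$ and $a\in\R$, set $\|f\|_a^2=\sum\Lambda(\xi)^{2a}|\hat f(\xi)|^2$. For pairs $u=(\rho,S)$ and for paths of pairs, set
\[
|u|_a=\|\rho\|_a+\|S\|_{a+2},\qquad [u]=\|\rho\|_\infty+\max_{j,k}\|D_j^+D_k^+S\|_\infty,\qquad\|u\|_{X^a}=\sup_{0\le t\le1}|u(t)|_a .
\]
We use the same Sobolev norms on $\T^d$, with $\Lambda=1+|\xi|$. Constants never depend on $h$ or $\tau$. We have $\|f\|_1\simeq\|f\|_0+\|Df\|_0$ and $\|DS\|_\infty\le C[u]$. For $p>d/2$,
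\begin{equation}\label{eq:inv}
\sum_\xi|\hat f(\xi)|\le C\|f\|_p,\quad[u]\le C|u|_p,\quad\|f\|_{a+1}\le Ch^{-1}\|f\|_a,\quad\|f\|_\infty\le Ch^{-d/2}\|f\|_0 .
\end{equation}
Let $Q_0$ be the continuous counterpart of $Q$, so that \eqref{eq:cont} reads $\dot u+Q_0(u,u)=0$. For two frequencies $\eta,\zeta$, let $\Lambda_{\min}$ and $\Lambda_{\max}$ be the smaller and the larger of $\Lambda(\eta),\Lambda(\zeta)$.

\begin{lemma}\label{lem:bil}
Let $p>d/2$, $a\ge-1$ and $j\ge0$. Let $\widetilde Q$ be obtained from $Q$ or $Q_0$ by multiplying each term of its Fourier expansion, with input frequencies $\eta,\zeta$, by a factor of modulus at most $\Lambda_{\min}\Lambda_{\max}^j$. Then
\begin{equation}\label{eq:B1}
|\widetilde Q(u,u')|_a\le C\big(|u|_p|u'|_{a+1+j}+|u|_{a+1+j}|u'|_p\big).
\end{equation}
In particular, this holds for $Q$ with $j=0$. Moreover,
\begin{align}
|Q(u,u')|_{-1}&\le C[u]\,|u'|_0,\label{eq:B2}\\
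|Q(u,u')|_{-1}&\le C\big(\|DS\|_\infty|u'|_0+\|DS'\|_\infty|u|_0\big)\le Ch^{-1-d/2}|u|_{-1}|u'|_{-1}.\label{eq:B3}
\end{align}
\end{lemma}

\begin{proof}
Put $u^\sharp=|\hat\rho|+\Lambda^2|\hat S|$, so that $|u|_a\simeq\|\Lambda^au^\sharp\|_{\ell^2}$. A difference or derivative contributes a factor at most $\Lambda$, and $\Lambda(\eta+\zeta)\le2\Lambda_{\max}$. Hence the frequencies $\eta,\zeta$ contribute at most $C\Lambda(\eta+\zeta)\Lambda_{\min}^{-1}u^\sharp(\eta)u'^\sharp(\zeta)$ to $Q(u,u')^\sharp(\eta+\zeta)$, and likewise for $Q_0$. Since $a+1\ge0$,
\[
\Lambda(\xi)^a\,\widetilde Q(u,u')^\sharp(\xi)\le C\sum_{\eta+\zeta=\xi}\Lambda_{\max}^{a+1+j}\,u^\sharp(\eta)\,u'^\sharp(\zeta).
\]
Young's inequality and \eqref{eq:inv} give \eqref{eq:B1}. For the other two bounds, the outer difference in the first component of $Q$ is absorbed by the norm $\|\cdot\|_{-1}$. In the second component we use the product rule $D_j^+(fg)=fD_j^+g+(D_j^+f)\,g(\cdot+h\be_j)$. In each resulting product we estimate one factor in the maximum norm. The last inequality follows from \eqref{eq:inv}.
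\end{proof}

Let $P$ be the Fourier projection on $\T^d$ onto $|\xi|_\infty<n/4$, and let $I_hf$ be the restriction of $Pf$ to $V_h$.

\begin{lemma}[Consistency]\label{lem:cons}
Let $d/2<s<\alpha$ and $F^*=\partial_tI_hu^*+Q(I_hu^*,I_hu^*)$. Then
\begin{align}
\|F^*\|_{X^a}&\le Ch^j&&\text{if } a\ge-1,\ 0\le j\le2,\ a+1+j\le s,\label{eq:cons}\\
\|\mu_h-I_h\mu\|_a+\|\nu_h-I_h\nu\|_a&\le Ch^{s-a}&&\text{if }0\le a\le s.\label{eq:data}
\end{align}
\end{lemma}

\begin{proof}
$F^*$ is the restriction of the trigonometric polynomial $Q(Pu^*,Pu^*)-PQ_0(u^*,u^*)$. Its frequencies satisfy $|\xi|_\infty<n/2$, so its lattice and continuous norms agree. Each Fourier term of $Q$ equals the corresponding term of $Q_0$ times three factors of the form $\cos y$ or $(\sin y)/y$, with $2y/h\in\{\eta_k,\zeta_k,\eta_k+\zeta_k\}$. The projections have no effect unless $\Lambda_{\max}\ge n/8$. Thus $F^*$ is obtained from $Q_0(u^*,u^*)$ by inserting factors bounded by $C\min\{1,(h\Lambda_{\max})^2\}\le C(h\Lambda_{\max})^j$. Now \eqref{eq:B1} gives \eqref{eq:cons}.

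By the Cauchy--Schwarz inequality in each residue class modulo $n\Z^d$, the restriction of $(1-P)\mu$ to $V_h$ has $\|\cdot\|_0$ norm at most $Ch^s\|\mu\|_s$. In particular, the lattice mean of $\mu$ is $1+\mathcal O(h^s)$. Since $\Lambda\le C/h$, this proves \eqref{eq:data}.
\end{proof}

\section{Stability of the discrete boundary value problem}\label{sec:stab}

In this section, we prove estimates that are uniform in $h$. For an absolutely continuous path $e=(r,\sigma)$ and a source $F=(F_1,F_2)$, we measure the data by
\[
\cD_a(e,F)=\|r(0)\|_a+\|r(1)\|_a+|\langle\sigma(0),1\rangle|+\int_0^1|F|_a\,dt .
\]
For $w=(\rho,S)$ and $v=DS$, the linearization of $Q$ is
\begin{equation}\label{eq:lin}
\begin{gathered}
2Q(w,e)=(-T^*r-L\sigma,\ T\sigma),\\
T\sigma=\sum_kA_k^-(v_kD_k^+\sigma),\qquad L\sigma=-\sum_kD_k^-(A_k^+\rho\,D_k^+\sigma).
\end{gathered}
\end{equation}

\subsection{The energy estimate}
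The first estimate requires positivity only of the edge averages of the density. This will matter in Section~\ref{sec:vac}.

\begin{lemma}\label{lem:energy}
Let $w=(\rho,S)$ be a piecewise continuous path with
\begin{equation}\label{eq:R}
[w(t)]\le R,\qquad A_k^+\rho(t)\ge1/R\qquad\text{for all }t,k.
\end{equation}
If $\dot e+2Q(w,e)=F$, then $\|e\|_{X^{-1}}\le K\,\cD_{-1}(e,F)$, where $K$ depends only on $R$ and $d$.
\end{lemma}

\begin{proof}
Since $A_k^+\sigma\,D_k^+\sigma=\frac12D_k^+(\sigma^2)$, the operator $T+T^*$ is multiplication by $-\sum_kD_k^-v_k$. The product rule gives $\|D_j^+T\sigma-TD_j^+\sigma\|_0\le CR\|D\sigma\|_0$. By Gronwall's inequality, the propagator of $\dot\sigma+T\sigma=0$ is bounded in $\|\cdot\|_1$, forward and backward in time. By duality, the propagator of $\dot r=T^*r$ is bounded in $\|\cdot\|_{-1}$.

Write $\cD=\cD_{-1}(e,F)$ and $Y=\|e\|_{X^{-1}}$. From \eqref{eq:lin},
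\begin{equation}\label{eq:pair}
\frac d{dt}\langle r,\sigma\rangle=\langle L\sigma,\sigma\rangle+\langle F_1,\sigma\rangle+\langle r,F_2\rangle .
\end{equation}
Integration gives $\int_0^1\|D\sigma\|_0^2\,dt\le C\cD Y$. Also $|\frac d{dt}\langle\sigma,1\rangle|\le C\|D\sigma\|_0+\|F_2\|_0$. Hence there is a time $t_0$ with $\|\sigma(t_0)\|_1\le C(\cD+\sqrt{\cD Y})$. We apply Duhamel's formula to $\sigma$ from time $t_0$, and then to $r$ from time $0$, using $\|L\sigma\|_{-1}\le C\|\sigma\|_1$. This gives $Y\le C(\cD+\sqrt{\cD Y})$, and the claim follows.
\end{proof}

\begin{remark}\label{rem:solv}
An estimate of this type shows that the linear map $\sigma(0)\mapsto r(1)$, with $r(0)=0$ and $F=0$, is injective on functions of mean zero. It maps this space to itself, so it is bijective. The linear boundary value problem is therefore uniquely solvable whenever $\langle r(1)-r(0),1\rangle=\int_0^1\langle F_1,1\rangle\,dt$. This mass balance holds in all our applications, because the first component of $Q$ has mean zero.
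\end{remark}

\begin{lemma}\label{lem:unique}
Let $\tau=0$, and let $u=(\rho,S)$ solve \eqref{eq:P} with $A_k^+\rho>0$ for all $t,k$. If $\rho\ge0$, then $u$ is the only solution of \eqref{eq:P} with nonnegative density, and $\rho$ is the unique lattice geodesic. If $\rho$ takes a negative value, then \eqref{eq:P} has no solution with nonnegative density.
\end{lemma}

\begin{proof}
Let $u'$ be a solution with $\rho'\ge0$. Lemma~\ref{lem:energy} applies to $e=u-u'$ and $w=(u+u')/2$, with $F=0$ and some $R$. Thus $u'=u$. Next, suppose $\rho\ge0$, put $v=DS$, and let $(\rho',v')$ be a competitor in \eqref{eq:action}. Then
\[
2\frac d{dt}\langle\rho',S\rangle=\sum_k\big\langle A_k^+\rho',\,(v_k')^2-(v_k'-v_k)^2\big\rangle .
\]
So the action of $(\rho',v')$ exceeds that of $(\rho,v)$ by $\int_0^1\sum_k\langle A_k^+\rho',(v_k'-v_k)^2\rangle\,dt$. If this vanishes, then $\rho'$ and $\rho$ solve the same linear initial value problem.
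\end{proof}

\subsection{A weight transported by the optimal flow}
Let $\cS^m$ be the class of families $c(t,x,\xi)$, indexed by $h$, which are smooth in $(x,\xi)\in\T^d\times(\R^d/n\Z^d)$ and satisfy $|\partial_x^j\partial_\xi^lc|\le C_{jl}\Lambda(\xi)^{m-|l|}$ uniformly in $h$ and $t$. Define
\[
\Op(c)f(x)=\sum_\xi c(t,x,\xi)\hat f(\xi)e^{i\xi\cdot x},\qquad x\in V_h .
\]
A family of operators $G$ has \emph{order} $m$ if $\|Gf\|_a\le C_a\|f\|_{a+m}$ for every $a\in\R$. We need the following lattice version of the standard calculus.

\begin{lemma}\label{lem:calc}
Let $c\in\cS^m$ and $c'\in\cS^{m'}$. Then $\Op(c)$ has order $m$, $\Op(c)^*-\Op(\bar c)$ has order $m-1$, and
\[
\Op(c)\Op(c')-\Op(cc'-i\nabla_\xi c\cdot\nabla_xc')\quad\text{has order }m+m'-2 .
\]
Suppose also that $b\in\cS^m$, $b\ge\Lambda^m/C$, and $c$ is real with $|c|\le\delta b$, where $\delta>0$. Then
\begin{align}
\|f\|_{a+m}&\le C\big(\|\Op(b)f\|_a+\|f\|_{a+m-1}\big),\label{eq:ell}\\
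\|\Op(c)f\|_a&\le2\delta\|\Op(b)f\|_a+C\|f\|_{a+m-1/2}.\label{eq:gard}
\end{align}
\end{lemma}

\begin{proof}
Let $\sE_\eta$ be multiplication by $e^{i\eta\cdot x}$. Since $\Lambda(\xi+\eta)\le(1+|\eta|)\Lambda(\xi)$, its norm in $\|\cdot\|_a$ is at most $(1+|\eta|)^{|a|}$. Fourier expansion in $x$ gives
\begin{equation}\label{eq:expand}
\Op(c)=\sum_{\eta\in\Z^d}\sE_\eta\Op(c_\eta),
\end{equation}
where the $c_\eta\in\cS^m$ do not depend on $x$ and their seminorms decay faster than any power of $|\eta|$. For a symbol $g$ independent of $x$, we have $\Op(g)\sE_\eta=\sE_\eta\Op(g(\cdot+\eta))$. Taylor expansion of $g(\xi+\eta)$ in $\eta$ proves the first three assertions. Since $\Lambda$ is Lipschitz, the same argument shows that the commutator of $\Op(c)$ with the Fourier multiplier $\Lambda^a$ has order $m+a-1$.

The operator $\Op(1/b)\Op(b)-1$ has order $-1$, which gives \eqref{eq:ell}. The symbols $q=c/b$ and $q'=(4\delta^2-q^2)^{1/2}$ belong to $\cS^0$, and $\Op(q)^*\Op(q)+\Op(q')^*\Op(q')-4\delta^2$ has order $-1$. Hence $\|\Op(q)g\|_a\le2\delta\|g\|_a+C\|g\|_{a-1/2}$ for $a=0$, and then for all $a$ by commuting with $\Lambda^a$. Take $g=\Op(b)f$ to obtain \eqref{eq:gard}.
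\end{proof}

For a smooth potential $\bar S$, the principal symbol of $T$ is $i\phi$, where
\begin{equation}\label{eq:phi}
\phi(t,x,\xi)=\sum_k\partial_k\bar S(t,x)\,\frac{\sin(h\xi_k)}h .
\end{equation}
The next lemma constructs a weight which is almost constant along the Hamiltonian flow of $\phi$. It is essential that the weight does not depend on $\bar S$.

\begin{lemma}\label{lem:weight}
Let $m>0$ and $\delta>0$. There are $\varepsilon_1>0$ and a real symbol $b$, even in $\xi$, with $b,\partial_tb\in\cS^m$ and $b\ge\Lambda^m/C$, such that
\begin{equation}\label{eq:transport}
|\partial_tb+\nabla_\xi\phi\cdot\nabla_xb-\nabla_x\phi\cdot\nabla_\xi b|\le\delta b
\end{equation}
whenever $\sup_t\|\bar S(t)-S^*(t)\|_{C^2}\le\varepsilon_1$.
\end{lemma}

\begin{proof}
Let $H=\nabla^2S_0$, so that $\nabla^2S^*(t,\Phi_t)=H(I+tH)^{-1}$. Let $W$ be a smooth matrix field uniformly close to $H$, and define the $C^1$ field $J$ by $J(t,\Phi_t)=I+tW$. Then
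\[
\big(\partial_tJ+\nabla S^*\cdot\nabla J-J\nabla^2S^*\big)(t,\Phi_t)=(W-H)(I+tH)^{-1}.
\]
We now approximate $J$ in $C^1$ by a smooth field. For every $\delta'>0$, this gives a smooth $J$ with
\[
|J^{-1}|\le C_1,\qquad|\partial_tJ+\nabla S^*\cdot\nabla J-J\nabla^2S^*|\le\delta',
\]
where $C_1$ does not depend on $\delta'$. Fix such a $J$ for $\delta'=\delta/(4mC_1)$.

Let $\chi$ be smooth, concave and nondecreasing on $[0,\infty)$, with $\chi(z)=z$ for $z\le1$ and $\chi$ constant for $z\ge2$. For a small $\kappa>0$, define
\[
b=g(|J\xi|^2),\qquad g(y)=\big(1+\kappa^2h^{-2}\chi(h^2y/\kappa^2)\big)^{m/2},\qquad\xi\in[-\pi/h,\pi/h]^d .
\]
For $h|\xi|\ge\sqrt2C_1\kappa$, the function $b$ is constant in all variables. If $\kappa$ is small, it therefore extends smoothly and periodically in $\xi$. For fixed $\kappa$ we have $b\simeq\Lambda^m$ and $|g^{(j)}(y)|\le C_j(1+y)^{m/2-j}$. Hence $b,\partial_tb\in\cS^m$. Moreover, $0\le yg'(y)\le mg(y)$.

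With $y=|J\xi|^2$, the expression in \eqref{eq:transport} equals
\[
2g'(y)\,J\xi\cdot\Big[\Big(\partial_tJ+\sum_k\partial_k\bar S\cos(h\xi_k)\,\partial_kJ\Big)\xi-J\nabla^2\bar S\,\frac{\sin(h\xi)}h\Big],
\]
where the sine acts componentwise. It vanishes unless $h|\xi|\le\sqrt2C_1\kappa$. In that region the bracket has modulus at most $(\delta'+C_J(\kappa^2+\varepsilon_1))|\xi|$, where $C_J$ depends only on $J$ and $S^*$. Since $|\xi|\le C_1|J\xi|$, the whole expression is at most $2mC_1(\delta'+C_J(\kappa^2+\varepsilon_1))\,b$ in modulus. We choose $\kappa$ and $\varepsilon_1$ so that $C_J(\kappa^2+\varepsilon_1)\le\delta'$.
\end{proof}

\subsection{Higher-order estimates}
We can now raise the Sobolev index in Lemma~\ref{lem:energy}.

\begin{proposition}\label{prop:high}
Let $d/2<p\le s<\alpha$. There are $\varepsilon,h_0,C>0$, depending on $u^*$, $p$ and $s$, such that the following hold for $h\le h_0$.
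\begin{enumerate}
\item[(i)] If $\|u-I_hu^*\|_{X^p}\le\varepsilon$ and $\dot u+Q(u,u)=F$, then $\|u\|_{X^s}\le C(1+\cD_s(u,F))$.
\item[(ii)] Suppose $s+1<\alpha$. If $w$ is piecewise continuous, $\|w-I_hu^*\|_{X^{s+1}}\le\varepsilon$ and $\dot e+2Q(w,e)=F$, then $\|e\|_{X^s}\le C\,\cD_s(e,F)$.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Step 1. Choice of the constants.} Since $Pu^*\to u^*$ in $X^p$, there is $R$ such that all paths within $\varepsilon$ of $I_hu^*$ in $X^p$ satisfy \eqref{eq:R}, provided $\varepsilon$ and $h$ are small. Let $K$ be the constant in Lemma~\ref{lem:energy}. Take $b$ from Lemma~\ref{lem:weight} with $m=s+1$ and $\delta=1/(8K)$. Let $B=\Op(b)$ act on both components of a pair. It preserves real functions, because $b$ is real and even in $\xi$.

The number $\varepsilon$ will be fixed at the end in terms of $K$ and $b$. Given $\varepsilon$, let $\bar u=(\bar\rho,\bar S)$ be a Fourier truncation of $u^*$, independent of $h$, with $\|\bar u-u^*\|_{X^p}\le\varepsilon$. In case (ii) we require this in $X^{s+1}$. For small $h$ we have $P\bar u=\bar u$, so the same bound holds for $\bar u-I_hu^*$ on the lattice. For small $\varepsilon$, the Sobolev embedding shows that \eqref{eq:transport} holds. Below, $C_B$ denotes constants independent of $\varepsilon$ and $\bar u$, whereas $C_*$ may depend on them.

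\emph{Step 2. The linear commutator.} Let $\cP e=\dot e+2Q(\bar u,e)$, and let $T,L$ be the operators \eqref{eq:lin} of $\bar u$. Since $D_k^\pm\bar S=\partial_k\bar S+\mathcal O(h)$ with all derivatives, both $T$ and $-T^*$ have symbols in $i\phi+\cS^0$, and $L$ has a symbol in $\cS^2$. Let $c$ be the expression inside the modulus in \eqref{eq:transport}. By Lemma~\ref{lem:calc}, both $[\partial_t+T,B]$ and $[\partial_t-T^*,B]$ equal $\Op(c)$ up to operators of order $s$. Also $[L,B]$ has order $s+2$, so that $\|[L,B]\sigma\|_{-1}\le C_*|e|_{s-1}$. Now \eqref{eq:gard} gives
\begin{equation}\label{eq:comm}
|\cP Be-B\cP e|_{-1}\le2\delta|Be|_{-1}+C_*|e|_{s-1/2}.
\end{equation}

\emph{Step 3. A Leibniz estimate.} We claim that $\cR(z,e)=BQ(z,e)-Q(z,Be)-Q(Bz,e)$ satisfies
\begin{equation}\label{eq:leib}
|\cR(z,e)|_{-1}\le C_B\big(|z|_p|e|_s+|z|_s|e|_p\big).
\end{equation}
If $g\in\cS^{s+1}$ is independent of $x$, the mean value theorem gives
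\[
|g(\eta+\zeta)-g(\eta)-g(\zeta)|\le C\Lambda_{\min}\Lambda_{\max}^s .
\]
So \eqref{eq:leib} holds with $\Op(g)$ in place of $B$, by \eqref{eq:B1} with $a=-1$ and $j=s$. In view of \eqref{eq:expand} and the symmetry of $Q$, it remains to prove that
\begin{equation}\label{eq:mod}
|\sE_\eta Q(z,e')-Q(z,\sE_\eta e')|_{-1}\le C(1+|\eta|)^2[z]\,|e'|_{-1}.
\end{equation}
Let $T,L,v$ now belong to $z$. For any function $f$,
\[
T(f\sigma)-fT\sigma=\frac12\sum_k\Big(v_k\,(D_k^+f)\,\sigma(\cdot+h\be_k)+v_k(\cdot-h\be_k)\,(D_k^-f)\,\sigma(\cdot-h\be_k)\Big).
\]
Hence $[T,\sE_\eta]$ has norm at most $C(1+|\eta|)^2[z]$ in $\|\cdot\|_1$. By duality, the same holds for $[T^*,\sE_\eta]$ in $\|\cdot\|_{-1}$. Each of $L\sE_\eta$ and $\sE_\eta L$ has norm at most $C(1+|\eta|)[z]$ from $\|\cdot\|_1$ to $\|\cdot\|_{-1}$. This proves \eqref{eq:mod}, and hence \eqref{eq:leib}.

\emph{Step 4. Absorption.} In case (i), put $e=u-\bar u$ and $\cD=1+\cD_s(u,F)$. The residual $\bar F=\partial_t\bar u+Q(\bar u,\bar u)$ satisfies $\|\bar F\|_{X^s}\le C_*$, and $\cP e+Q(e,e)=F-\bar F$. Applying $B$, we obtain
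\[
\partial_t(Be)+2Q(u,Be)=B(F-\bar F)+(\cP B-B\cP)e-\cR(e,e).
\]
In case (ii), put $z=w-\bar u$ and $\cD=\cD_s(e,F)$. Then
\[
\partial_t(Be)+2Q(w,Be)=BF+(\cP B-B\cP)e-2\cR(z,e)-2Q(Bz,e).
\]
We have $|e|_p\le2\varepsilon$ in case (i) and $|z|_{s+1}\le2\varepsilon$ in case (ii). By \eqref{eq:leib} and \eqref{eq:B2}, the bilinear terms on the right are bounded in $|\cdot|_{-1}$ by $C_B\varepsilon|e|_s$. Also $|\langle B\sigma(0),1\rangle|\le C_B|e(0)|_{s-1}$. We apply Lemma~\ref{lem:energy} to $Be$ and use \eqref{eq:comm}. In both cases,
\[
\|Be\|_{X^{-1}}\le\tfrac14\|Be\|_{X^{-1}}+C_B\varepsilon\|e\|_{X^s}+C_*\big(\cD+\|e\|_{X^{s-1/2}}\big).
\]
By \eqref{eq:ell}, it follows that
\[
\|e\|_{X^s}\le C_B\varepsilon\|e\|_{X^s}+C_*\big(\cD+\|e\|_{X^{s-1/2}}\big).
\]
Fix $\varepsilon$ so small that $C_B\varepsilon\le1/2$. Interpolation between the indices $-1$ and $s$ gives $\|e\|_{X^s}\le C_*(\cD+\|e\|_{X^{-1}})$. The last norm is at most $2\varepsilon$ in case (i), and at most $K\cD$ in case (ii).
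\end{proof}

The linear estimates carry over to the Euler scheme.

\begin{lemma}\label{lem:euler}
Suppose that $\ul w$ satisfies the hypothesis on $w$ in Lemma~\ref{lem:energy} and $a=-1$, or the one in Proposition~\ref{prop:high}(ii) and $a=s$. There is $c>0$ such that, for $\tau\le ch^2$, every solution of $\dot e+2Q(\ul w,\ul e)=F$ satisfies $\|e\|_{X^a}\le C\,\cD_a(e,F)$.
\end{lemma}

\begin{proof}
In both cases $|Q(\ul w,e')|_a\le Ch^{-1}|e'|_a$, by Lemma~\ref{lem:bil} and \eqref{eq:inv}. Write the equation as $\dot e+2Q(\ul w,e)=F+2Q(\ul w,e-\ul e)$. The additional source satisfies
\[
\int_0^1|Q(\ul w,e-\ul e)|_a\,dt\le C\frac\tau h\int_0^1|\dot e|_a\,dt\le C\frac\tau{h^2}\|e\|_{X^a}+C\frac\tau h\int_0^1|F|_a\,dt .
\]
For small $c$, the first term on the right is absorbed.
\end{proof}

\section{Positivity and convergence above the threshold}\label{sec:conv}

\subsection{Convergence of the discrete geodesic}
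We now establish the hypotheses made in \cite{CDZ,CCDZ}, together with error estimates.

\begin{theorem}\label{thm:main}
Let $d/2<p<\alpha$, and let $\mu,\nu\in C^\alpha(\T^d)$ be positive probability densities. There are $h_0,c,\varepsilon,\gamma,C>0$ such that the following hold for $h\le h_0$ and $0\le\tau\le ch^2$.
\begin{enumerate}
\item[(i)] Problem \eqref{eq:P} has exactly one solution $u_h=(\rho_h,S_h)$ with $\|u_h-I_hu^*\|_{X^p}\le\varepsilon$. It satisfies $\|u_h-I_hu^*\|_{X^p}\le Ch^\gamma$ and $\rho_h\ge\frac12\min\rho^*$. For all $t\in[0,1]$, $x\in V_h$ and $k\le d$,
\begin{equation}\label{eq:max}
|\rho_h(t,x)-\rho^*(t,x)|+\big|D_k^+S_h(t,x)-\partial_kS^*(t,x+\tfrac h2\be_k)\big|\le Ch^\gamma .
\end{equation}
\item[(ii)] The Jacobian $\mathcal J_h=\partial\rho(1)/\partial S(0)$ at $u_h$ is invertible on functions of mean zero, and $\|\mathcal J_h^{-1}r\|_1\le C\|r\|_{-1}$.
\item[(iii)] If $\tau=0$, then $u_h$ is the only solution with nonnegative density, and $\rho_h$ is the unique lattice geodesic.
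\item[(iv)] If $p>d/2+3$, then $\|u_h-I_hu^*\|_{X^{p-3}}\le Ch^2$, and \eqref{eq:max} holds with $h^2$ in place of $h^\gamma$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $s\in(p,\alpha)$. For $\lambda\in[0,1]$, consider the data $1+\lambda(\mu-1)$ and $1+\lambda(\nu-1)$, and let $u^*_\lambda$ be their Wasserstein geodesic. These geodesics are uniformly bounded in $C^\alpha\times C^{\alpha+2}$, with densities uniformly bounded below. By compactness and uniqueness, $\lambda\mapsto u^*_\lambda$ is continuous in $X^s$. Cover $[0,1]$ by finitely many intervals on each of which $u^*_\lambda$ stays within half the radius given by Proposition~\ref{prop:high}(i) at one of its points. This shows that the constants in that statement can be chosen independently of $\lambda$. We also take $\varepsilon$ and $h_0$ so small that \eqref{eq:R} holds with a fixed $R$ on all the balls $\|u-I_hu^*_\lambda\|_{X^p}\le\varepsilon$.

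\emph{Step 1. An a priori estimate.} Let $u$ solve \eqref{eq:P} for the parameter $\lambda$, with $\|u-I_hu^*_\lambda\|_{X^p}\le\varepsilon$. Then $\dot u+Q(u,u)=F$, where $F=Q(u-\ul u,u+\ul u)$. Since $\|u\|_{X^p}\le C$, estimate \eqref{eq:B1} gives $\|u-\ul u\|_{X^a}\le C\tau\|u\|_{X^{a+1}}$ for $a\ge-1$. A second use of \eqref{eq:B1} gives
\begin{equation}\label{eq:F}
\|F\|_{X^a}\le C\tau\big(\|u\|_{X^{p+1}}\|u\|_{X^{a+1}}+\|u\|_{X^{a+2}}\big).
\end{equation}
By \eqref{eq:inv}, we get $\|F\|_{X^s}\le C\tau h^{-2}\|u\|_{X^s}$ and $\|F\|_{X^{-1}}\le C\tau h^{-1}$. The boundary data are bounded in $\|\cdot\|_s$ by \eqref{eq:data}. For small $c$, Proposition~\ref{prop:high}(i) therefore yields $\|u\|_{X^s}\le C$.

The error $e=u-I_hu^*_\lambda$ satisfies
\begin{equation}\label{eq:err}
\dot e+2Q(w,e)=F-F^*,\qquad w=\tfrac12(u+I_hu^*_\lambda).
\end{equation}
Since $s>1/2$, Lemmas~\ref{lem:cons} and~\ref{lem:energy} give $\|e\|_{X^{-1}}\le Ch^{1/2}$. Interpolating with the bound in $X^s$, we obtain
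\begin{equation}\label{eq:improve}
\|u-I_hu^*_\lambda\|_{X^p}\le Ch^{(s-p)/(2s+2)}\le\varepsilon/2\qquad\text{for }h\le h_0 .
\end{equation}

\emph{Step 2. Continuation.} By Lemma~\ref{lem:euler} with $a=-1$ and Remark~\ref{rem:solv}, assertion (ii) holds at every solution considered in Step 1. Fix $h$ and $\tau$, and consider the set of $\lambda$ for which such a solution exists. It contains $0$, with $u=(1,0)$. It is closed, because the initial values lie in a bounded subset of a finite-dimensional space and the trajectories are uniformly bounded. It is open by the implicit function theorem and \eqref{eq:improve}. Hence it contains $1$.

If $u$ and $u'$ are two solutions in the ball, Lemma~\ref{lem:euler} with $w=(u+u')/2$ shows that $u=u'$. The density and the gradient of the potential of $(1-P)u^*$ are $\mathcal O(h^{p-d/2})$ in the maximum norm. Thus \eqref{eq:improve} implies \eqref{eq:max} for some $\gamma>0$, and the lower bound on $\rho_h$ follows. This proves (i) and (ii). Assertion (iii) follows from Lemma~\ref{lem:unique}.

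\emph{Step 3. Second order.} Let $a=p-3>d/2$. Estimate \eqref{eq:F} also holds with $p$ replaced by $a$, so $\|F\|_{X^a}\le C\tau$. By Lemma~\ref{lem:cons}, $F^*$ and the boundary errors are $\mathcal O(h^2)$ at index $a$. For small $h$, Proposition~\ref{prop:high}(ii) applies to \eqref{eq:err} with both of its indices equal to $a$. Hence $\|e\|_{X^a}\le Ch^2$. Finally, $D_k^+S^*(t,x)=\partial_kS^*(t,x+\frac h2\be_k)+\mathcal O(h^2)$, which proves (iv).
\end{proof}

At $t=0$, \eqref{eq:max} is a maximum-norm error estimate for the optimal map $\mathrm{id}+\nabla S_0$.

\begin{remark}
The map errors reported for the finite-difference method in \cite[Table 2]{CCDZ} are of first order. They agree within $0.2\%$ with $h/64$, which equals $\frac h2\max|S_0''|$ in that example. This suggests that they measure the half-cell shift in \eqref{eq:max}, rather than the order of the scheme.
\end{remark}

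\subsection{Convergence of Newton's method}
Given a path $u^{(k)}$, the next Newton iterate $u^{(k+1)}$ solves
\[
\dot u^{(k+1)}+2Q(\ul u^{(k)},\ul u^{(k+1)})=Q(\ul u^{(k)},\ul u^{(k)})
\]
with the side conditions in \eqref{eq:P}. We can now say how accurate the initial guess should be, and how to obtain one.

\begin{corollary}\label{cor:newton}
In Theorem~\ref{thm:main}, assume that $a=p-3>d/2$. After decreasing $h_0$ and $c$, there is $\delta>0$ with the following property. If $\|u^{(0)}-u_h\|_{X^a}\le\delta h$, then all Newton iterates are defined, converge to $u_h$, and satisfy
\[
\|u^{(k+1)}-u_h\|_{X^a}\le\frac1{2\delta h}\|u^{(k)}-u_h\|_{X^a}^2 .
\]
For even $n$, one may take for $u^{(0)}$ the Fourier modes $|\xi|_\infty<n/8$ of $u_{2h}$. In that case $\|u^{(1)}-u_h\|_{X^a}\le Ch^3$.
\end{corollary}

\begin{proof}
The errors $e^{(k)}=u^{(k)}-u_h$ satisfy
\[
\dot e^{(k+1)}+2Q(\ul u^{(k)},\ul e^{(k+1)})=Q(\ul e^{(k)},\ul e^{(k)})
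\]
with homogeneous side conditions. Suppose $\|e^{(k)}\|_{X^a}\le\delta h$. Then $\|e^{(k)}\|_{X^{a+1}}\le C\delta$. By Theorem~\ref{thm:main}(i) and the continuity of $u^*$ in time, $\ul u^{(k)}$ satisfies the hypothesis of Proposition~\ref{prop:high}(ii) at index $a$ if $\delta$ and $h_0$ are small. Lemma~\ref{lem:euler}, Remark~\ref{rem:solv} and \eqref{eq:B1} show that $u^{(k+1)}$ exists and that $\|e^{(k+1)}\|_{X^a}\le C_1h^{-1}\|e^{(k)}\|_{X^a}^2$. Take $\delta\le1/(2C_1)$ and use induction. By Theorem~\ref{thm:main}(iv) on both lattices, the coarse initial guess has error $\mathcal O(h^2)$ in $X^a$.
\end{proof}

\section{Loss of positivity at the threshold}\label{sec:vac}

In this section, we show that the condition $\alpha>d/2$ cannot be weakened. The H\"older--Zygmund class $C^{d/2}_*$ consists of the continuous functions whose $m$-th differences with step $y$ are uniformly $\mathcal O(|y|^{d/2})$, for an integer $m>d/2$. It equals $C^{d/2}$ when $d$ is odd, and it is contained in $C^\alpha$ for every $\alpha<d/2$.

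\begin{theorem}\label{thm:vacuum}
For every $d\ge1$, there are probability densities $\mu,\nu\in C_*^{d/2}(\T^d)$ and mesh sizes $h_j\to0$ with the following properties.
\begin{enumerate}
\item[(i)] The Wasserstein geodesic satisfies $S^*\in C^\infty$ and $7/8\le\rho^*\le9/8$.
\item[(ii)] For $h=h_j$ and $\tau=0$, problem \eqref{eq:P} has no solution with nonnegative density. Consequently, every lattice geodesic vanishes at some vertex at some time.
\end{enumerate}
\end{theorem}

\begin{proof}
We add to the data a wave of amplitude $h^{d/2}$. The continuous flow only translates this wave, whereas the lattice focuses it to amplitude of order one at time $1/2$. We call a quantity \emph{negligible} if it is $\mathcal O(h^N)$ for every $N$, together with its derivatives.

\emph{Step 1. Data with a fixed optimal map.} Let $S_0$ be $\beta$ times a fixed smooth periodic function of mean zero which equals $x_1+\dots+x_d$ on $[-2,2]^d$. Choose $0<\beta\le1/20$ so small that $|\nabla^2S_0|\le1/2$ and that $\rho^0(t)=(\Phi_t)_\#1$ satisfies $|\rho^0-1|\le1/16$. Put $\bv=(\beta,\dots,\beta)$. On $[-\frac32,\frac32]^d$ we have $\rho^0=1$ and $\nabla S^*=\bv$ at all times.

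Call a continuous function $f$ \emph{admissible} if it has mean zero, is supported in $[-1,1]^d$, and satisfies $\|f\|_\infty\le1/16$. The \emph{data of $f$} are
\[
\mu=1+f,\qquad\nu=\rho^0(1)+f(\cdot-\bv).
\]
Their geodesic has the same potential $S^*$, and $\rho^*(t)=\rho^0(t)+f(\cdot-t\bv)$. In particular, (i) holds.

\emph{Step 2. The wave packet.} Let $\Gamma=(3.05,3.1)^d$. On $\overline\Gamma$ we have $\sin\zeta_k\ne0$ and $|\cos(\zeta_k/2)|\le1/20$. Let $\psi\ge0$ be smooth and even, with support in $\Gamma\cup(-\Gamma)$ and integral one. Put $\phi_0(\zeta)=\beta\sum_k\sin\zeta_k$ and $\ell(\zeta)=4\sum_k\sin^2(\zeta_k/2)$. For $g\in\{\psi,\psi/\ell\}$, define the real function
\[
W_g(t,x)=\int_{\R^d}g(\zeta)\,e^{i(\zeta\cdot x-t\phi_0(\zeta))/h}\,d\zeta,\qquad|t|\le\tfrac32,\quad x\in\R^d .
\]
The Hessian of $\phi_0$ is nonsingular on the support of $g$. Stationary phase \cite[Chapter VIII]{Stein} gives, uniformly in $x$,
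\begin{equation}\label{eq:disp}
|\partial_x^lW_g(t,x)|\le C_lh^{-|l|}(1+|t|/h)^{-d/2}.
\end{equation}
For $|x|_\infty\ge1/4$, integration by parts shows that $W_g$ is negligible and rapidly decreasing in $x$. By Parseval's identity, the sum of $|W_g|^2$ over any translate of $h\Z^d$ is a constant independent of $h$ and $t$. Since $g$ vanishes on $2\pi\Z^d$, the sum of $W_g$ over any such translate is zero, and so is its integral.

Let $T_0=\beta\sum_kA_k^-D_k^+$ and $L_0=-\sum_kD_k^-D_k^+$. These are the operators \eqref{eq:lin} for density $1$ and velocity $\bv$, and $T_0^*=-T_0$. We have $(\partial_t+T_0)W_g=0$ and $h^2L_0W_{\psi/\ell}=W_\psi$. Hence the functions
\begin{align*}
r^\circ(t,x)&=-4(1-t)\,W_\psi(t-\tfrac12,x)-4t\,W_\psi(t-\tfrac32,x-\bv),\\
\sigma^\circ(t,x)&=4h^2\,W_{\psi/\ell}(t-\tfrac12,x)-4h^2\,W_{\psi/\ell}(t-\tfrac32,x-\bv)
\end{align*}
satisfy
\begin{equation}\label{eq:const}
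\partial_tr^\circ+T_0r^\circ-L_0\sigma^\circ=0,\qquad\partial_t\sigma^\circ+T_0\sigma^\circ=0,\qquad r^\circ(1,x)=r^\circ(0,x-\bv).
\end{equation}
Let $0\le\chi\le1$ be smooth, supported in $(-1,1)^d$, and equal to $1$ on $[-\frac12,\frac12]^d$. We regard $e=(r,\sigma)=(\chi r^\circ,\chi\sigma^\circ)$ as a path on $\T^d$ and on $V_h$. It satisfies \eqref{eq:const} up to negligible terms. By the properties of $W_g$, for $t\in[0,1]$,
\begin{equation}\label{eq:e1}
[e]\le C,\quad|e|_0\le Ch^{d/2},\quad\|\sigma\|_1\le Ch^{1+d/2},\quad\|D\sigma\|_\infty\le Ch\big(1+|t-\tfrac12|/h\big)^{-d/2}.
\end{equation}
The multiplier of $A_k^+$ has modulus $|\cos(\zeta_k/2)|$, and $W_\psi(0,0)=1$. Therefore
\begin{equation}\label{eq:e2}
\|A_k^+r\|_\infty\le\tfrac15+o(1),\qquad r(\tfrac12,0)=-2+o(1).
\end{equation}
Put $f_h=r(0,\cdot)-c_h\chi$, where the negligible constant $c_h$ makes the integral zero. By \eqref{eq:disp},
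\begin{equation}\label{eq:fh}
\|\partial^lf_h\|_\infty\le C_lh^{d/2-|l|}.
\end{equation}

\emph{Step 3. A solution that changes sign.} We claim that there is $\delta_0\in(0,1/32]$ with the following property. If $f$ is smooth and admissible, $\|f\|_\infty\le\delta_0$, and $h$ is small depending on $f$, then \eqref{eq:P} with $\tau=0$ and the data of $f+f_h$ has a solution with
\begin{equation}\label{eq:sign}
A_k^+\rho>0\ \text{ for all }t,k,\qquad\rho(\tfrac12,0)<0 .
\end{equation}
In this step, the terms $o(1)$ and $\mathcal O(\cdot)$ may depend on $f$, but the constants $C,C_1,C_2,R,K$ do not.

Let $u_h$ be the solution given by Theorem~\ref{thm:main} for the data of $f$, with $p>d/2+3$. Put $U=(\rho_U,S_U)=u_h+e$. Since $[u_h-I_hu^*]\to0$, \eqref{eq:e1} and \eqref{eq:e2} show that, for small $h$,
\[
[U]\le R,\qquad A_k^+\rho_U\ge\tfrac12,\qquad\rho_U(\tfrac12,0)\le-\tfrac12 .
\]
Thus Lemma~\ref{lem:energy} applies at $U$ with a constant $K$. The residual of $U$ is
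\[
F=\dot U+Q(U,U)=\dot e+2Q(u_h,e)+Q(e,e).
\]
Near the support of $e$, Theorem~\ref{thm:main}(iv) gives $D_k^+S_h=\beta+\mathcal O(h^2)$ and $|\rho_h-1|\le\delta_0+\mathcal O(h^2)$. Let $T,L$ be the operators of $u_h$. By \eqref{eq:e1} and \eqref{eq:inv},
\begin{gather*}
\|(T-T_0)^*r\|_{-1}+\|(T-T_0)\sigma\|_1=\mathcal O(h^{2+d/2}),\\
\|(L-L_0)\sigma\|_{-1}\le(C_1\delta_0+o(1))\,h^{1+d/2}.
\end{gather*}
The quadratic term is small because the focusing is brief. Indeed, \eqref{eq:B3} and \eqref{eq:e1} give
\[
\int_0^1|Q(e,e)|_{-1}\,dt\le Ch^{1+d/2}\int_0^1\big(1+|t-\tfrac12|/h\big)^{-d/2}dt=o(h^{1+d/2}).
\]
Hence $\int_0^1|F|_{-1}\,dt\le(C_1\delta_0+o(1))h^{1+d/2}$. The lattice means of the data of $f$ and of $f+f_h$ differ from $1$ by negligible amounts. So $U$ satisfies the side conditions for the data of $f+f_h$ up to negligible errors.

Given a continuous path $z$, let $z'$ solve $\dot z'+2Q(U,z')=-F-Q(z,z)$, in such a way that $U+z'$ satisfies these side conditions exactly. This is possible by Remark~\ref{rem:solv}. For small $h$, Lemma~\ref{lem:energy} and \eqref{eq:B3} give
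\[
\|z'\|_{X^{-1}}\le2KC_1\delta_0h^{1+d/2}+KC_2h^{-1-d/2}\|z\|_{X^{-1}}^2 .
\]
If $3K^2C_1C_2\delta_0\le1/4$, then $z\mapsto z'$ preserves the ball of radius $3KC_1\delta_0h^{1+d/2}$, and by \eqref{eq:B3} it is a contraction there. For its fixed point $z$, the path $U+z$ solves \eqref{eq:P}. By \eqref{eq:inv}, the density component of $z$ is bounded by $C\delta_0$. Taking $C\delta_0\le1/4$ proves the claim.

\emph{Step 4. Superposition of scales.} For fixed $h$, the existence of a solution satisfying \eqref{eq:sign} is an open condition on the lattice data. This follows from Lemma~\ref{lem:energy}, Remark~\ref{rem:solv} and the implicit function theorem.

We choose $h_j$ and $\delta_j>0$ inductively for $j\ge1$. Take $h_j$ so small that Step 3 applies to $f=\sum_{i<j}f_{h_i}$, that $h_j\le h_{j-1}/2$ if $j>1$, and that $\|f_{h_j}\|_\infty\le2^{-j}\min_{0\le i<j}\delta_i$. Then choose $\delta_j$ so that, at mesh size $h_j$, a solution satisfying \eqref{eq:sign} exists for the data of every admissible function within uniform distance $\delta_j$ of $\sum_{i\le j}f_{h_i}$.

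The function $f=\sum_{j\ge1}f_{h_j}$ is admissible, and its data admit such a solution for every $h_j$. By Lemma~\ref{lem:unique}, no solution has nonnegative density. A strictly positive lattice geodesic would provide one, so (ii) follows. Finally, for an integer $m>d/2$, \eqref{eq:fh} bounds the $m$-th difference of $f$ with step $y$ by
\[
C\sum_jh_j^{d/2}\min\{1,|y|/h_j\}^m\le C|y|^{d/2}.
\]
Thus $\mu,\nu\in C_*^{d/2}$.
\end{proof}

\section{Conclusion}

On periodic lattices with the arithmetic mean, positive data with more than $d/2$ derivatives in the H\"older scale give a positive, nondegenerate and uniformly convergent discrete geodesic. With exactly $d/2$ derivatives in the H\"older--Zygmund scale, the discrete geodesic equations may have no nonnegative solution, even though the optimal map is smooth.

Several cases are not covered here: the upwind weight of \cite{CCDZ}, domains with boundary, and time integrators with $\tau$ comparable to $h$. For strictly concave means, the appendix treats smooth data only, and we do not know the critical regularity.

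\appendix
\section{Other weight functions}\label{app:means}

For smooth data, the expansion method of Strang \cite{Strang} can replace the weighted estimates. Let $\theta$ be continuous on $[0,\infty)^2$, smooth on $(0,\infty)^2$, symmetric, concave and $1$-homogeneous, with $\min\{a,b\}\le\theta(a,b)\le\max\{a,b\}$. Examples are the logarithmic, geometric and harmonic means. In \eqref{eq:action}, replace $A_k^+\rho$ by $\theta_k(\rho)=\theta(\rho,\rho(\cdot+h\be_k))$. The geodesic equations become
\begin{equation}\label{eq:theta}
\dot\rho+\sum_kD_k^-\big(\theta_k(\rho)D_k^+S\big)=0,\qquad
\dot S+\frac12\sum_{k,\pm}\partial_1\theta\big(\rho,\rho(\cdot\pm h\be_k)\big)(D_k^\pm S)^2=0 .
\end{equation}

\begin{theorem}\label{thm:means}
Let $\mu,\nu\in C^\infty(\T^d)$ be positive probability densities. For small $h$, the lattice geodesic for the weight $\theta$ is unique and strictly positive. With its potential normalized by $\langle S_h(0),1\rangle=0$, it satisfies $\|u_h-I_hu^*\|_{X^a}\le C_ah^2$ for every $a$.
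\end{theorem}

\begin{proof}
For a smooth pair with positive density, the left sides of \eqref{eq:theta} are smooth and even in $h$, and reduce to \eqref{eq:cont} at $h=0$. Insert $U=u^*+\sum_{j=1}^Nh^{2j}u_j$. The residual is $\mathcal O(h^{2N+2})$ if each $u_j=(r,\sigma)$ solves $\dot u_j+2Q_0(u^*,u_j)=F$, where the smooth source $F$ is determined by the previous terms and $F_1$ has mean zero. We impose $r(0)=r(1)=0$ and $\int\sigma(0)=0$. In the variables $\tilde\sigma=\sigma\circ\Phi_t$ and $\tilde r=(r\circ\Phi_t)\det\nabla\Phi_t$, this system reads
\[
\partial_t\tilde\sigma=\tilde F_2,\qquad\partial_t\tilde r+\dv\big(\mu(\nabla\Phi_t)^{-2}\nabla\tilde\sigma\big)=\tilde F_1 .
\]
Integration in time gives a uniformly elliptic equation in divergence form for $\sigma(0)$, with a smooth right side of mean zero. So all the $u_j$ exist and are smooth.

The linearization of \eqref{eq:theta} at $U$ has the form
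\[
\dot r-T^*r-L\sigma=F_1,\qquad\dot\sigma+T\sigma-Gr=F_2 .
\]
Here $L$ has edge weights $\theta_k(\rho_U)$, and $-G$ is the Hessian in $\rho$ of the Hamiltonian $\frac12\sum_k\langle\theta_k(\rho),(D_k^+S)^2\rangle$. Thus $G\ge0$ by concavity, and $G$ is bounded in $\|\cdot\|_0$. Along $U$, both partial derivatives of $\theta$ equal $\frac12+\mathcal O(h)$. Hence $T$ differs from the operator in \eqref{eq:lin} by one that is bounded in $\|\cdot\|_0$, and $\|T\sigma\|_0\le C\|D\sigma\|_0$.

Let $Y=\sup_t(\|r\|_0+\|\sigma\|_0)$ and $Z^2=\int_0^1\|D\sigma\|_0^2\,dt$. Let $\cD$ be the size of the data, with all components measured in $\|\cdot\|_0$. Identity \eqref{eq:pair} gains the nonnegative term $\langle Gr,r\rangle$, so $Z^2\le C\cD Y$. Gronwall's inequality gives $\sup_t\|r\|_0\le C(\cD+h^{-1}Z)$. The equation for $\sigma$ gives the same bound for $\int_0^1\|\dot\sigma\|_0\,dt$, and Poincar\'e's inequality then gives it for $\sup_t\|\sigma\|_0$. Therefore $Y\le Ch^{-2}\cD$.

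On a fixed maximum-norm neighborhood of $U$, the second derivative of the nonlinearity is bounded in $\|\cdot\|_0$ by a power of $h^{-1}$ depending only on $d$. The side conditions hold for $U$ up to negligible errors. For large $N$, the contraction argument in Step 3 of Theorem~\ref{thm:vacuum} gives an exact solution $u_h$ at distance $\mathcal O(h^{2N})$ from $U$ in $\|\cdot\|_0$. Its density is positive.

By concavity and homogeneity, $\theta(a',b')\le\partial_1\theta(a,b)\,a'+\partial_2\theta(a,b)\,b'$. As in Lemma~\ref{lem:unique}, the action of a competitor $(\rho',v')$ therefore exceeds that of $u_h$ by at least $\int_0^1\sum_k\langle\theta_k(\rho'),(v'_k-D_k^+S_h)^2\rangle\,dt$. If this vanishes, then $\rho'$ and $\rho_h$ solve the same initial value problem, whose right side is smooth near $\rho_h$. So $\rho_h$ is the unique lattice geodesic, and $u_h$ does not depend on $N$. The error estimate follows from \eqref{eq:inv} by taking $N$ large in terms of $a$.
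\end{proof}

\end{document}
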